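# LANGUAGE IDENTIFICATION IN THE LIMIT WITH NONDETERMINISTIC TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chain of thought usually records one of many valid ways to reach an answer. The theory of language identification with computational traces, due to Peng, Saberi and Velegkas (2026), considers deterministic machines, which have only one. It shows that finite automata remain identifiable when any constant fraction below 1 of each trace is corrupted. We ask how much of this robustness survives when the trace is an arbitrary accepting run of a nondeterministic machine.

For finite automata we give an exact answer. Over an alphabet of size $\sigma\ge2$, a nondecreasing budget of $f(n)$ errors on inputs of length $n$ can be tolerated if and only if $\liminf f(n)/\log_\sigma n\le1$. If corrupted traces may also invent states, the constant is exactly $1/2$. We then show that automata with at most $k$ accepting runs per word tolerate an error rate of order $1/k$. Finally, nondeterministic pushdown automata tolerate a computable budget if and only if it is bounded.

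## 1 INTRODUCTION

Large language models are often trained on examples that come with a chain of thought (CoT). Peng et al. (2026) study the value of such data in the model of Gold (1967), where a learner sees an enumeration of an unknown language and must converge to a description of it. Even the regular languages cannot be learned in this model. Peng et al. attach to each word the computation of a machine that accepts it, and show that every recursively enumerable language then becomes identifiable. Their guarantees survive adversarial edits to the traces. Deterministic finite automata (DFAs) tolerate any constant error rate below 1, deterministic pushdown automata tolerate a vanishing rate, and Turing machines tolerate a bounded number of errors.

In that work every word has a single correct trace. Reasoning data is rarely like this: a theorem has many proofs, a sentence has several parses, and a written solution shows the choices that worked and omits the others. The natural model of such a trace is an accepting run of a *nondeterministic* machine. With perfect traces the distinction is harmless, since the learner can still copy the transitions it sees. We ask whether it is also harmless under noise.

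Our first result shows that it is not. Nondeterministic finite automata (NFAs) accept the same languages as DFAs, with traces of the same length, yet they tolerate exponentially fewer errors. We determine the threshold, its leading constant, and what happens at the boundary.

**Informal Theorem 1** (Informal statement of Theorem 3.1). *NFAs over $\sigma\ge2$ letters are identifiable from traces with $f(n)$ errors on inputs of length $n$ if and only if*
$$\liminf_{n\to\infty}\frac{f(n)}{\log_\sigma n}\le1 .$$

Thus binary NFAs can be learned with $\log_2n+(\log_2 n)^{0.99}$ errors per trace, but not with $1.001\log_2n$. The learner needs no bound on the size of the target, and it is computable whenever $f$ is.

We next examine what happens with less nondeterminism or with more memory.

**Informal Theorem 2** (Informal statement of Theorems 4.1 and 4.3).

- *Machines that choose one of $k$ DFAs at the start tolerate error rate $\alpha$ if and only if $\alpha<1/k$.*
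- *NFAs with at most $k$ accepting runs per word tolerate every rate $\alpha<1/(2k)$ and no rate $\alpha\ge1/k$.*
- *Nondeterministic pushdown automata tolerate a computable error budget if and only if it is bounded.*

For the nondeterministic machines that define the regular and context-free levels of the Chomsky hierarchy, the tolerances "constant rate" and "vanishing rate" therefore become "logarithmic" and "bounded".

### 1.1 RELATED WORK

**Identification with Traces and Annotations.** Angluin (1980) characterized identification in Gold's model through finite tell-tale sets. The closest work to ours is Peng et al. (2026). We take from it the corruption model, and the idea of using corrupted traces only through the set of states they mention. Papazov & Flammarion (2025) learn computable functions from observations of their computations. Charikar et al. (2026a;b) and Mehrotra et al. (2026) study annotations that are designed for the language collection, and Charikar et al. (2026b) allow a bounded number of corruptions. These works fix one correct annotation for each example. To our knowledge, corrupted runs of nondeterministic machines have not been studied.

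**Words Rejected by Nondeterministic Machines.** Our lower bounds use the classical technique of accepting a word by guessing where it departs from a prescribed pattern (Hartmanis, 1967; Meyer & Stockmeyer, 1972). Our upper bound is related to work on words missing from $X^*$, where $X$ is a set of words of length at most $r$. Kao et al. (2008) and Mika & Szykuła (2021) give exponential examples and upper bounds of order $(2\sigma)^r$. In our setting, a subset construction of that kind gives a base that grows with the number of observed states. This handles budgets $o(\log n)$, whereas the exact threshold requires a base strictly below $\sigma$. The cost of a run that we use is that of a distance automaton (Hashiguchi, 1982).

## 2 MODEL

Fix an alphabet $\Sigma$ of size $\sigma\ge2$. We write $x[i..j]$ for the factor of $x$ from letter $i$ to letter $j$.

**Definition 1** (Computational Models). *An **NFA** has a finite set of states, sets of initial and final states, and transitions labelled by letters. A path labelled $x$ has a state at each position $0,\dots,|x|$. It is an accepting run if it leads from an initial state to a final state.*

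*An NFA is **$k$-ambiguous** if every word has at most $k$ accepting runs. A **$k$-DFA** is a disjoint union of at most $k$ DFAs, whose transition functions may be partial.*

*A **nondeterministic pushdown automaton (NPDA)** also has a stack, over a fixed binary alphabet with a bottom marker. Each transition carries an instruction that reads at most one letter, may test the top of the stack, and pushes or pops at most one symbol. Acceptance is by final state.*

States are named by natural numbers. The *trace* of a run is its sequence of configurations, which for an NFA is its sequence of states. A *budget* is a nondecreasing function $f:\mathbb N\to\mathbb N$.

**Definition 2** (Robust Identification). *An example $(x,\tau)$ is **legal** for a machine $M$ if $\tau$ mentions only states of $M$, and $M$ has an accepting run on $x$, of $n$ steps say, whose trace is within edit distance $f(n)$ of $\tau$. An **enumeration** for $M$ is an infinite sequence of legal examples in which every word of $L(M)$ appears.*

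*A class $\mathcal M$ **tolerates** $f$ if some learner, on every enumeration for every $M\in\mathcal M$, converges to a fixed machine accepting $L(M)$.*

The restriction on states is Assumption 1 of Peng et al. (2026), and we remove it in Corollary 3.6. As in their work, the learner knows the budget and need not be computable.

**Definition 3** (Cost). *Let $U$ be a set of states, called **visible**. All other states are **hidden**. The **cost** of a path is the number of positions at which its state is hidden. A machine is **cheap** with respect to $U$ if every accepted word has an accepting run of cost at most $f(n)$, where $n$ is the number of steps in that run.*

**Example 1.** *Take an initial state $p$ and a final state $q$, both with loops on $0$ and $1$, and transitions $p\xrightarrow{1}h\xrightarrow{1}q$. The word $0111$ has the accepting runs $(p,p,h,q,q)$ and $(p,p,p,h,q)$. The sequence $(p,p,p,q,q)$ is at distance 1 from both. With $U=\{p,q\}$ every accepting run has cost 1, so one error per trace can conceal $h$ forever.*

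### 2.1 USEFUL FACTS

The following facts adapt the arguments of Angluin (1980) and Gold (1967). Given $\mathcal M$ and $f$, let $\mathcal L_s$ consist of the languages of those machines in $\mathcal M$ that are cheap with respect to a set of at most $s$ states.

**Fact 2.1.** *Suppose that for every $s$ and every language $K$ of a machine in $\mathcal M$, there is a finite set $T(K,s)\subseteq K$ such that every $L\in\mathcal L_s$ containing $T(K,s)$ contains $K$. Then $\mathcal M$ tolerates $f$.*

*Proof.* List $\mathcal M$ as $M_1,M_2,\dots$. At time $t$, let $X_t$ be the set of words seen and $s_t$ the number of states seen. Output the first $M_j$ with $j\le t$ and
$$T(L(M_j),s_t)\subseteq X_t\subseteq L(M_j),$$
or $M_1$ if there is none.

The set of states seen stabilizes at some $U$, of size $s$. Each occurrence of a state outside $U$ in a true trace needs its own edit, so the target language $L$ lies in $\mathcal L_s$. After stabilization, every machine passing the test accepts a subset of $L$. The first machine for $L$ eventually passes forever. Each earlier machine accepting a proper subset of $L$ eventually fails forever. $\square$

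**Fact 2.2.** *Let $M_1,M_2,\dots$ and $M_\infty$ belong to $\mathcal M$, and suppose that:*

1. *every state and every accepting run of $M_i$ is also one of $M_{i+1}$;*
2. *the languages $L(M_i)$ are nonempty proper subsets of $L(M_\infty)$, and their union is $L(M_\infty)$;*
3. *every $x\in L(M_i)$ has an example that is legal for both $M_i$ and $M_\infty$.*

*Then $\mathcal M$ does not tolerate $f$.*

*Proof.* For each $x$, fix the example given by (3) for the least possible $i$. It is legal for every listed machine that accepts $x$. In phase $i$, enumerate $L(M_i)$ with these examples until all its words of length at most $i$ have appeared and the learner guesses $L(M_i)$. If a phase never ends, the learner fails on $M_i$. Otherwise we obtain an enumeration for $M_\infty$ with infinitely many wrong guesses. $\square$

## 3 ROBUST IDENTIFICATION OF NONDETERMINISTIC FINITE AUTOMATA

**Theorem 3.1.** *The class of NFAs tolerates a budget $f$ if and only if $\liminf_{n\to\infty} f(n)/\log_\sigma n\le1$. If this condition holds and $f$ is computable, there is a computable learner.*

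**Overview of technique.** For a DFA, Peng et al. take a shortest accepted word whose run visits a given state. That run must be mostly visible, which bounds the number of states. For an NFA, the word may have another run that avoids the state, so no such bound exists. We work instead with words that have *no* accepting run of cost at most $r$.

In a shortest such word, a factor of length slightly above $r$ can occur only $\sigma^{o(r)}$ times. The word therefore has length at most $\sigma^{r+o(r)}$, which suffices for budgets $(1-\varepsilon)\log_\sigma n$. To reach the boundary, we show that the word can be chosen to nearly avoid one fixed factor $v$. This lowers the base of the exponential strictly below $\sigma$.

### 3.1 THE LEARNER

The main step shows that accepting the short words of $K$ at low cost forces an NFA to accept all of $K$.

**Proposition 3.2.** *Suppose $\liminf f(n)/\log_\sigma n\le1$. For every regular language $K$ and every $s\ge1$ there is an integer $\ell$ with the following property. If an NFA $N$ has at most $s$ visible states, and every $x\in K$ with $|x|\le\ell$ has an accepting run of cost at most $f(|x|)$, then $K\subseteq L(N)$.*

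**Notation.** Fix $K$ and $s$. Given a nonempty word $v$ and a constant $C$, an *$r$-witness* for $N$ is a word of $K$ that contains at most $Cr$ occurrences of $v$ and has no accepting run of cost at most $r$ in $N$.

The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 3.3** (Witnesses exist). *Let $N_1,N_2,\dots$ be NFAs, each with at most $s$ visible states and with $K\not\subseteq L(N_i)$. There are $v$ and $C$ such that, for every $r\ge1$, infinitely many $N_i$ have an $r$-witness.*

**Lemma 3.4** (Witnesses are short). *For all $K,s,v,C$ there are $\eta>0$ and $r_0$ such that the following holds for $r\ge r_0$. If an NFA with at most $s$ visible states has an $r$-witness, then it has one of length at most $\sigma^{(1-\eta)r}$.*

*Proof of Proposition 3.2.* Suppose no $\ell$ works, and let $N_i$ be a counterexample for $\ell=i$. Take $v,C$ from Lemma 3.3, and then $\eta,r_0$ from Lemma 3.4. By the hypothesis on $f$, there is an $n$ for which
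$$r:=\lfloor(1+\eta)\log_\sigma n\rfloor\ge\max\{f(n),r_0,1\}.$$
Some $N_i$ with $i\ge n$ has an $r$-witness $y$, and we may choose it so that
$$|y|\le\sigma^{(1-\eta)r}\le n\le i .$$
By the choice of $N_i$, the word $y$ has an accepting run of cost at most $f(|y|)\le r$. This contradicts the definition of a witness. $\square$

*Proof of Theorem 3.1, Part 1.* Apply Fact 2.1, where $T(K,s)$ consists of the words of $K$ of length at most the $\ell$ of Proposition 3.2.

Suppose $f$ is computable. A counterexample for a given $\ell$ remains one when we keep only one suitable run for each word of $K$ of length at most $\ell$. It then has at most $(\ell+1)\sigma^{\ell+1}$ states. So we can decide whether $\ell$ works by checking finitely many NFAs, and we can find a valid $\ell$ by search. The learner of Fact 2.1 is then computable. $\square$

### 3.2 THE LOWER BOUND

We need an infinite word in which every position is identified by a short factor ending there. The construction is in Appendix A.3.

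**Lemma 3.5.** *For every $D\ge2$ there is an infinite word $w$ over $3D+1$ letters with the following property. For all large $m$, some suffix $u_m$ of $w[1..m]$ occurs exactly once in $w$ and has length at most $(1+o(1))\log_Dm$.*

*Proof of Theorem 3.1, Part 2.* Suppose $f(n)\ge(1+\varepsilon)\log_\sigma n$ for some $\varepsilon>0$ and all large $n$. Choose $b$ so large that $D=\lfloor(\sigma^b-2)/3\rfloor$ satisfies $D\ge2$ and $b/\log_\sigma D<1+\varepsilon$. Take $w$ from Lemma 3.5. Let $\Gamma$ be its alphabet together with a new letter $\dashv$, and fix an injective block code $\varphi:\Gamma\to\Sigma^b$. Choose $m_0$ such that
$$b(|u_m|+1)\le f(m)\qquad\text{for all }m\ge m_0. \tag{1}$$

For $i\ge m_0$, the NFA $N_i$ consists of three parts:

- (a) a DFA for the complement of $\varphi(w[1..m_0]\,\Gamma^*\dashv)$;
- (b) an initial state $p$ and a final state $q$, each with a cycle labelled $\varphi(a)$ for every $a\in\Gamma$;
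- (c) a path from $p$ to $q$ labelled $\varphi(u_ma)$, for every $m_0\le m<i$ and every $a\in\Gamma\setminus\{w_{m+1}\}$.

All cycles and paths have their own inner states. Let $U$ be the set of states in (a) and (b), which does not depend on $i$. Let $N_\infty$ have state set $U$, all possible transitions, and all states initial and final. It accepts $\Sigma^*$.

The automaton $N_i$ rejects $\varphi(w[1..i]\dashv)$. Indeed, part (a) rejects it, and for $m_0\le m<i$ the only occurrence of $u_m$ in $w[1..i]\dashv$ is followed by $w_{m+1}$.

Words accepted by (a) have cost 0. Any other word is $x=\varphi(y)$, where $y$ begins with $w[1..m_0]$ and ends with $\dashv$. The longest common prefix of $y$ and $w$ has some length $m$ with $m_0\le m<|y|$.

- If $i>m$, then $N_i$ accepts $x$ through the path for $u_my_{m+1}$. By (1), the cost is at most $f(m)$.
- If $i\le m$, then any accepting run on $x$ uses a single path from (c), with index below $m$. Its cost is again at most $f(m)$.

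Hence $\bigcup_iL(N_i)=\Sigma^*$, and every $x\in L(N_i)$ has an accepting run of cost at most $f(|x|)$. Replacing the hidden states of this run by $p$ gives an accepting run of $N_\infty$, which is a legal trace for both machines. Fact 2.2 applies. $\square$

### 3.3 INVENTED STATES

**Corollary 3.6.** *If corrupted traces may mention arbitrary states, NFAs tolerate $f$ if and only if $\liminf f(n)/\log_\sigma n\le1/2$.*

*Proof.* Suppose the condition holds. At time $t$, find the first NFA for which all examples so far are legal, and let $s_t$ be its number of states. The target is always a candidate, so these NFAs stabilize at some $N'$. Every word $x$ of the target language has a target run within distance $2f(|x|)$ of a run of $N'$. So the target is cheap, for the budget $2f$, with respect to the states it shares with $N'$. The learner above, run for the budget $2f$ with these values $s_t$, succeeds.

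If the condition fails, use Section 3.2 with the budget $2f$. The paired runs of $N_i$ and $N_\infty$ differ in at most $2f(|x|)$ positions. Changing half of these positions gives a trace within distance $f(|x|)$ of both, and the proof of Fact 2.2 applies. $\square$

## 4 ROBUST IDENTIFICATION WITH FEWER RUNS OR MORE MEMORY

### 4.1 AUTOMATA OF BOUNDED AMBIGUITY

The automata of Section 3.2 have one accepting run for each defect they can find in the input. Bounding the number of runs restores a constant error rate.

**Theorem 4.1.** *Let $k\ge1$, $\alpha>0$ and $f(n)=\lfloor\alpha n\rfloor$.*

- *The class of $k$-DFAs tolerates $f$ if and only if $\alpha<1/k$.*
- *The class of $k$-ambiguous NFAs tolerates $f$ if $\alpha<1/(2k)$, and does not if $\alpha\ge1/k$.*

The positive statements follow from the next lemma, proved in Appendix B.1. The idea is that a shortest rejected word can be made accepted by many different deletions. If it is long, some $k+1$ of these deletions do not disturb one another's runs, and performing them together creates too many accepting runs.

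**Lemma 4.2.** *Let $K$ be regular, and let $N$ be cheap for $\lfloor\alpha n\rfloor$ with respect to at most $s$ states. Suppose that either $N$ is a $k$-DFA and $\alpha<1/k$, or $N$ is $k$-ambiguous and $\alpha<1/(2k)$. If $K\setminus L(N)$ is nonempty, it contains a word whose length is bounded in terms of $K,s,k,\alpha$ alone.*

*Proof of Theorem 4.1.* Lemma 4.2 supplies the finite sets required by Fact 2.1.

For the negative statements, let $\alpha\ge1/k$ and take distinct letters $a,b$. Let $M_\infty$ consist of $k$ disjoint copies of the natural $(k+1)$-state DFA for $(a^*b)^k$. To obtain $M_i$, replace the $j$-th $a$-loop of the $j$-th copy by a chain of $i-1$ new states reading $a$. Each new state gets the same $b$-transition as the state that carried the loop.

Then $M_i$ accepts the words of $(a^*b)^k$ in which some block has fewer than $i$ letters $a$. For such a word $x$, use the copy that counts its shortest block. The runs of this copy in $M_i$ and $M_\infty$ differ in at most $\lfloor|x|/k\rfloor$ positions, so the run of $M_\infty$ is legal for both. All these machines are $k$-DFAs, and hence $k$-ambiguous. Fact 2.2 applies. $\square$

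### 4.2 PUSHDOWN AUTOMATA

**Theorem 4.3.** *The class of NPDAs tolerates a computable budget $f$ if and only if $f$ is bounded.*

A fixed, fully visible NPDA can accept everything except a very sparse set of words. A short prefix tells these words apart, and reading it takes few hidden states. The proof is in Appendix B.2.

## 5 CONCLUSION AND FUTURE WORK

The robustness of learning from traces depends on how many correct traces an example has. For regular languages, allowing $k$ runs per word reduces the tolerable error rate to order $1/k$. Allowing arbitrarily many reduces the tolerable number of errors to $(1+o(1))\log_\sigma n$.

Two questions remain. First, our bounds for general $k$-ambiguous automata differ by a factor of two, and we do not know whether $1/k$ is the threshold. Second, Proposition 3.2 uses compactness. The length $\ell$ can be computed, but we have no useful estimate of it, and one would show how long the examples must be near the threshold.

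## A OMITTED PROOFS FROM SECTION 3

### A.1 PROOF OF LEMMA 3.3

We build a word $v$ that offers every kind of detour through hidden states. A stretch containing $v$ can then be shortened without creating a low-cost accepting run.

**Step 1. Passing to a limit.** By renaming states and adding isolated ones, assume that all $N_i$ have the same visible set $U$, of size $s$. Let $R_i(u)\subseteq U\times U$ consist of the pairs joined in $N_i$ by a path labelled $u$. By diagonalization, pass to a subsequence along which $R_i(u)$ is eventually constant for every $u$, with value $R(u)$. We may also assume $R_i(a)=R(a)$ for all $i$ and all letters $a$.

The inclusion $R(u)R(u')\subseteq R(uu')$ holds because it holds for every $R_i$. A path of cost at most $r$ between visible states splits, at its visible states, into pieces of length at most $r+1$. There are finitely many words of such lengths. So for each $r$ and all large $i$:

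$(\ast)$ If $N_i$ has a path of cost at most $r$ from $p\in U$ to $q\in U$, labelled by any word $u$, then $(p,q)\in R(u)$.

**Step 2. A finite group.** Let $V(u)$ consist of the pairs joined by a path of cost 0 labelled $u$. This relation does not depend on $i$, and $V(uu')=V(u)V(u')$. Pairing $V$ with the transition map of a DFA for $K$ gives a morphism $\mu$ from $\Sigma^*$ onto a finite monoid $S$. The value $\mu(u)$ determines both $V(u)$ and whether $u\in K$.

Among nonempty words $z$ for which $e=\mu(z)$ is idempotent, choose one minimizing $|eSe|$. Then $G=eSe$ is a group with identity $e$, by the following standard argument. Let $e'$ be an idempotent power of some $g\in G$. We have $e'Se'\subseteq eSe$, and minimality gives equality. Hence $e=ee'=e'$, so $g$ is invertible.

For every $\gamma\in G$, fix a word $c_\gamma\in z\Sigma^*z$ with $\mu(c_\gamma)=\gamma$.

**Step 3. The word $v$.** Consider the finite nonempty set
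$$\Theta=\{(p,\mu(zuz),q):u\in\Sigma^*,\ (p,q)\in R(u)\}.$$
For each $\theta\in\Theta$, fix a word $u_\theta$ that yields it. Taking the factors in any order, put
$$v=\prod_{\theta=(p,g,q)\in\Theta}\ \prod_{\gamma\in G}c_\gamma\,u_\theta\,c_{(\gamma g)^{-1}} .$$
Since $e\mu(u_\theta)e=g$, every factor has value $e$. Also, $z$ is a proper prefix of $v$.

*Claim. If $u'$ contains $v$ and $\theta=(p,\mu(zu'z),q)\in\Theta$, then $zu'z=w_1u_\theta w_2$ with $\mu(w_1)=\mu(w_2)=e$.*

To prove it, write $u'=u_1vu_2$ and $g=\mu(zu'z)$. Let $\gamma=(e\mu(u_1)e)^{-1}$, and cut $zu'z$ around the copy of $u_\theta$ in the factor of $v$ indexed by $(\theta,\gamma)$. Then $\mu(w_1)=e\mu(u_1)e\gamma=e$. The word $w_2$ begins and ends with $z$, so $\mu(w_2)\in G$. Finally, $g=e\mu(u_\theta)\mu(w_2)=g\mu(w_2)$, so $\mu(w_2)=e$.

**Step 4. The witness.** Let $C=(4+|S|)|v|$ and fix $r\ge1$. Take any $i$ large enough that $(\ast)$ holds and $R_i(u_\theta)=R(u_\theta)$ for all $\theta\in\Theta$. Choose $x\in K\setminus L(N_i)$.

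Occurrences of $v$ whose starting points agree modulo $|v|$ are disjoint. So a word with at most $2r+2+|S|$ pairwise disjoint occurrences has at most $Cr$ occurrences in total. In particular, if $x$ has at most $2r+2$ disjoint occurrences, it is an $r$-witness.

Otherwise write $x=x_Lx_Mx_R$, where $x_L$ is the shortest prefix and $x_R$ the shortest suffix with $r+1$ disjoint occurrences of $v$. Then $x_M$ contains $v$. Replace $x_M$ by a shortest word with the same value under $\mu$, which has length below $|S|$. The resulting word $y$ lies in $K$ and has at most $2r+2+|S|$ disjoint occurrences of $v$.

Suppose $y$ has an accepting run of cost at most $r$. The $r+1$ disjoint occurrences of $v$ in $x_L$ begin with copies of $z$ that share no position, even at their endpoints. So the run is entirely visible along one of these copies. The same holds in $x_R$. Cutting at the two copies gives
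$$y=y_0\,zuz\,y_1,\qquad x=y_0\,zu'z\,y_1,$$
where $\mu(u)=\mu(u')$ and $u'$ contains $v$. On the middle part of $y$ the run has the form
$$p_0\xrightarrow{z}p\xrightarrow{u}q\xrightarrow{z}q_0,\qquad (p_0,p),(q,q_0)\in V(z).$$
By $(\ast)$, the triple $\theta=(p,\mu(zuz),q)$ lies in $\Theta$. The claim gives $zu'z=w_1u_\theta w_2$ with $V(w_1)=V(w_2)=V(z)$. Hence $N_i$ has a path
$$p_0\xrightarrow{w_1}p\xrightarrow{u_\theta}q\xrightarrow{w_2}q_0 .$$
Together with the parts of the run on $y_0$ and $y_1$, this accepts $x$, a contradiction. So $y$ is an $r$-witness. $\square$

### A.2 PROOF OF LEMMA 3.4

Let $y$ be a shortest $r$-witness and $n=|y|$. Assume $|U|=s$, and put
$$h=\lceil\sqrt r\rceil,\qquad W=r+h,\qquad B=s(W+1).$$
We take $r$ large enough that $W\ge|v|$.

**Signatures.** Fix $t$ with $0\le t\le n-W$. Its *window* is $y[t+1..t+W]$. A *node* is one of the $B$ pairs $(j,q)\in\{0,\dots,W\}\times U$. A path *visits* this node if it is in state $q$ at position $t+j$.

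Let $d_t(j,q)$ be the least cost of a path labelled $y[1..t+j]$ from an initial state to $q$, or $\infty$ if there is none. Call $(j,q)$ *deep* if some path attaining this minimum visits at least $h$ nodes. Fix one such path for each deep node.

There is a set $H_t$ of at most $m=\lfloor(B/h)\ln B\rfloor+1$ nodes that meets every fixed path. Indeed, $m$ independent uniform nodes fail with probability at most $B(1-h/B)^m<1$.

The *signature* of $t$ consists of:

- the window of $t$;
- the state of a fixed DFA for $K$ after reading $y[1..t]$;
- the set $H_t$, with the values of $\min\{d_t,r+1\}$ on it.

**Signatures are distinct.** Suppose $t<t'$ have the same signature, and let $y'=y[1..t]\,y[t'+1..n]$. Then $y'\in K$. Since the windows agree, $y'$ begins with $y[1..t+W]$.

An occurrence of $v$ that starts among the first $t$ letters of $y'$ is therefore also an occurrence in $y$. The remaining occurrences lie in $y[t'+1..n]$. So $y'$ has at most $Cr$ occurrences of $v$. By the minimality of $y$, it has an accepting run of cost at most $r$.

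Take an accepting run on $y'$ of minimum cost. It is visible at $W+1-r>h$ or more of the positions $t,\dots,t+W$. Its prefix up to the last node it visits has minimum cost, so that node is deep. Replace the prefix by the fixed path for this node. The new run has the same cost and visits some $(j,q)\in H_t$.

The signatures agree, so $d_{t'}(j,q)=d_t(j,q)\le r$. After $(j,q)$ the run reads $y[t'+j+1..n]$. Precede this part by a minimum-cost path to $q$ labelled $y[1..t'+j]$. The result is an accepting run on $y$ of cost at most $r$, a contradiction.

**Counting.** Define $\eta\in(0,1/2]$ by $\sigma^{(1-2\eta)|v|}=\sigma^{|v|}-1$. Cutting into blocks of length $|v|$ shows that at most $\sigma^{|v|+(1-2\eta)W}$ words of length $W$ avoid $v$. For each window, the number of possible signatures is
$$O\big((B(r+2)+1)^m\big)=2^{O(\sqrt r\log^2r)} .$$
At most $CrW$ values of $t$ have a window that contains $v$. Therefore
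$$n\le W+CrW+\sigma^{(1-2\eta)r+o(r)} .$$
This is at most $\sigma^{(1-\eta)r}$ for all $r\ge r_0$, where $r_0$ depends only on $K,s,v,C$. $\square$

### A.3 PROOF OF LEMMA 3.5

For $\ell\ge10$, let $S_\ell$ be a word of length $D^\ell+\ell-1$ with two tracks. The first track is a de Bruijn word over $D$ letters, in which every word of length $\ell$ occurs exactly once. The second is a prefix of $(\#\,\mathrm{bin}(\ell))^\omega$, where $\mathrm{bin}(\ell)$ is the binary expansion of $\ell$. With one further letter $\diamond$, put
$$w=S_{10}\diamond S_{11}\diamond S_{12}\diamond\cdots .$$

Let $\beta_\ell=2|\mathrm{bin}(\ell)|+2$, so that $\beta_\ell\le\ell$. Any $\beta_\ell$ consecutive letters of $S_\ell$ show $\#\,\mathrm{bin}(\ell)\,\#$ on the second track, and hence occur in no other segment.

Suppose letter $m$ lies in $\diamond S_\ell$, with $\ell\ge11$.

- If $w[1..m]$ includes at least $\ell$ letters of $S_\ell$, let $u_m$ be its last $\ell$ letters. The second track identifies the segment, and the first identifies the position within it.
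- Otherwise let $u_m$ start $\beta_{\ell-1}$ letters before this $\diamond$. These letters identify $S_{\ell-1}$, and hence the occurrence of $\diamond$.

In both cases $u_m$ occurs exactly once in $w$, and $|u_m|\le\ell+O(\log\ell)$. Since $m\ge D^{\ell-1}$, the length bound follows. $\square$

## B OMITTED PROOFS FROM SECTION 4

### B.1 PROOF OF LEMMA 4.2

Let $x$ be a shortest word of $K\setminus L(N)$, and let $n=|x|$. The *$K$-state* at position $t$ is the state of a fixed DFA for $K$ after $x[1..t]$. If $t<t'$ have the same $K$-state, then deleting $x[t+1..t']$ leaves a shorter word of $K$. That word has an accepting run of cost at most $\alpha n$. All constants below depend only on $K,s,k,\alpha$.

**Case 1. $N$ is a $k$-DFA.** A component is *out* at position $t$ if its path on $x[1..t]$ is undefined or costs more than $\alpha n$. Discard every position at which some component is hidden and not out. At most $k\alpha n$ positions are discarded.

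Color each remaining position by its $K$-state and, for every component, either its visible state or the mark "out". There are $O(1)$ colors. Since $k\alpha<1$, for large $n$ two positions $t<t'$ have the same color. Some component accepts $x[1..t]\,x[t'+1..n]$ at cost at most $\alpha n$. It is not out at $t$, so on $x$ it has the same state at $t$ and $t'$. Hence it accepts $x$, a contradiction.

**Case 2. $N$ is $k$-ambiguous.** Remove the states that lie on no accepting run. For every word $u$ and state $q$, there are then at most $k$ paths labelled $u$ from initial states to $q$. Likewise there are at most $k$ from $q$ to final states.

Fix $m$ with $2k(\alpha+5/m)<1$. Divide the positions $0,\dots,n$ into $m$ intervals, called *cells*, each of size at most $\lambda=\lceil(n+1)/m\rceil$.

*Strands.* A *left strand* of a cell $J$ is the restriction to $J$ of a path that starts in an initial state, reads a prefix of $x$, and is visible at $\lambda$ or more positions to the right of $J$.

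In total, at most $(n+1)sk$ paths start in an initial state, read a prefix of $x$, and end in a visible state. Each left strand of $J$ is the restriction of at least $\lambda$ of them. So $J$ has at most $msk$ left strands. *Right strands* are defined and counted symmetrically, using suffixes of $x$ and final states.

*Sites.* Color each $t\in J$ by its $K$-state and, for every strand of $J$, either the strand's visible state at $t$ or the mark "hidden". There are $O(1)$ colors. Call $t$ a *site* if a later position $t'$ of the same cell has the same color, and fix such a $t'$. There are $n-O(1)$ sites.

For each site $t$, choose an accepting run $\rho_t$ on $x[1..t]\,x[t'+1..n]$ of cost at most $\alpha n$. We index it by the positions of $x$ in $[0,t]\cup[t',n]$, so that $\rho_t(t)=\rho_t(t')$.

Say that $t$ *spares* a site $u$ if $u$ lies in a different cell $J$, the restriction of $\rho_t$ to $J$ is a strand, and $\rho_t(u)$ is visible. In that case the coloring gives $\rho_t(u)=\rho_t(u')$.

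A site $t$ fails to spare at most $\alpha n+5\lambda$ sites:

- At most $\lambda$ lie in its own cell.
- At most $\alpha n$ others are hidden positions of $\rho_t$.
- The rest are visible positions in cells where $\rho_t$ is not a strand. Among such cells to the left of $t$'s cell, let $J$ be the leftmost. The run has fewer than $\lambda$ visible positions between $J$ and $t$, and at most $\lambda$ in $J$. This accounts for at most $2\lambda$ sites on the left, and symmetrically $2\lambda$ on the right.

*Too many runs.* Join two sites by an edge unless each spares the other. This graph has $n-O(1)$ vertices and average degree at most $2(\alpha+5/m)n+O(1)$. By Turán's theorem, a graph with $\nu$ vertices and average degree $d$ has an independent set of size at least $\nu/(d+1)$. For large $n$ this exceeds $k$, so there are $k+1$ sites that all spare one another.

Perform their $k+1$ deletions together. Each of the corresponding runs has equal states at the two ends of every deleted factor, so it induces an accepting run on the resulting word. Since $N$ is $k$-ambiguous, two sites $t\ne u$ induce the same run. In particular,
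$$\rho_t(t)=\rho_t(t')=\rho_u(t)=\rho_u(t').$$
Following $\rho_u$ on $[t,t']$ and $\rho_t$ elsewhere gives an accepting run on $x$, a contradiction. $\square$

### B.2 PROOF OF THEOREM 4.3

*Part 1.* Suppose $f\le C$, and let $M$ be cheap with respect to at most $s$ states, renamed to lie in $\{1,\dots,s\}$. Consider the paths in its transition graph that have at most $C+1$ transitions, start in a visible or initial state, and end in a visible or final state. For each such path, record its instruction sequence and its endpoints, writing only "initial" or "final" for a hidden endpoint. Also record which visible states are initial and which are final. For fixed $s$ and $C$ there are finitely many possible records.

Whether an instruction sequence can be executed from the initial stack while reading exactly $x$ does not depend on the states. Joining recorded paths at visible states, from an initial to a final state, therefore gives an accepting run whenever the instructions are executable. Every accepting run of cost at most $C$ arises in this way. So the record determines $L(M)$, and $\mathcal L_s$ is finite.

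Let $T(K,s)$ contain one word of $K\setminus L$ for each $L\in\mathcal L_s$ with $K\not\subseteq L$. Fact 2.1 applies.

*Part 2.* Suppose $f$ is computable and unbounded. Let $Z$ be a deterministic one-tape Turing machine with unary input. On input $1^j$, it finds an $n$ with $f(n)\ge j^2$, runs for at least $n$ steps, and halts.

Write each halting computation as its list of configurations, separated by $\#$, with every second configuration reversed. The complement of the set of these histories is context-free (Hartmanis, 1967). Encode their alphabet into $\Sigma$ by an injective block code $\varphi$ of length $b$, and let $h_j$ encode the history on $1^j$. The words that are not concatenations of code words form a regular language. Hence some NPDA $P$ accepts $\Sigma^*\setminus\{h_j:j\ge0\}$.

The word $h_j$ begins with $\pi_j=\varphi(q_01^j\#)$, where $q_0$ is the start state of $Z$, and with no other $\pi_{j'}$. There is a $j_0$ such that
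$$f(|h_j|)\ge j^2\ge b(j+2)=|\pi_j|\qquad\text{for all }j\ge j_0 .$$

Let $M_i$ be the disjoint union of $P$ and an NFA that never touches the stack. This NFA has an initial state $p$, a final state $q$ with loops on all letters, and a separate path from $p$ to $q$ labelled $\pi_j$ for each $j<j_0+i$. Thus
$$L(M_i)=\Sigma^*\setminus\{h_j:j\ge j_0+i\}.$$
Obtain $M_\infty$ from $M_1$ by adding transitions $p\to p$ and $p\to q$ on all letters. It accepts $\Sigma^*$.

For a word of $L(M_1)$, an uncorrupted run of $M_1$ is legal for every machine. Any other word of $L(M_i)$ is some $h_j$ with $j>j_0$. In its run, which has $|h_j|$ steps, replace the inner states of the path $\pi_j$ by $p$. This takes at most $f(|h_j|)$ substitutions and produces an accepting run of $M_\infty$. Fact 2.2 applies. $\square$
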